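\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}
\def\T{\mathcal T}\def\Q{\mathcal Q}\def\D{\mathcal D}\def\G{\mathcal G}
\def\sA{\mathscr A}\def\sB{\mathscr B}\def\sE{\mathscr E}
\def\sL{\mathscr L}\def\sS{\mathscr S}
\def\la{\langle}\def\ra{\rangle}\def\eps{\epsilon}
\DeclareMathOperator{\rms}{rms}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

\title{The exactness threshold of tensor nuclear norm minimization\\
for random tensors with a fixed number of slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

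\begin{document}
\maketitle

\begin{abstract}
For $k\times n\times n$ tensors with $k$ fixed, nuclear norm minimization can be
approximated by semidefinite programs of polynomial size. We determine when it
finds a planted CP decomposition. Consider $R$ rank-one terms with independent
uniform unit factors and arbitrary positive weights, and let $n\to\infty$. With
high probability they form the unique nuclear decomposition of their sum if
$2\le k\le5$ and $R=o(n^{(k-1)/4})$, or if $k\ge6$ and $R\le ckn$, where $c>0$
is absolute. The first range cannot be enlarged, and the second is optimal up to
the value of $c$. In both ranges, $O(Rn)$ Gaussian linear constraints suffice for
exact recovery, and a sphere-discretized semidefinite program finds all components
in time polynomial in $n$, the inverse accuracy and the ratio of the weights. For
a large constant $k$, this gives polynomial-time decomposition of random tensors
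at a constant fraction of the maximal rank, past the rank $2n$ reached by
Koszul--Young flattenings for generic factors.
\end{abstract}

\section{Introduction}

We ask when the convex program
\begin{equation}\label{tnn}
\min\{\|\T'\|_*:\ \T'\in\R^{k\times n\times n},\ \sA(\T')=\sA(\T)\}\tag{TNN}
\end{equation}
recovers a tensor $\T$ together with its rank-one components. Here $\sA$ is a
linear map to $\R^d$. The nuclear norm $\|\T'\|_*$ is the least total weight in a
positive combination of unit rank-one tensors that equals $\T'$. A combination
attaining it is a \emph{nuclear decomposition}.

Evaluating this norm is NP-hard \citep{FL}, but for fixed $k$ it has a fully
polynomial approximation scheme \citep{HJL}. \citet{CZJ} extend the
sphere-covering method of \citet{HHJL} to \eqref{tnn}, and they report accurate
recovery for $k=3$ and $k=5$. Their guarantees concern the convex objective, which
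is only a substitute for the CP rank. This leaves open how large a rank the
substitute can handle in the formats where it can be optimized.

We answer this for the model
\begin{equation}\label{model}
\T=\sum_{r=1}^R\lambda_ra_r,\qquad a_r=x_r\otimes y_r\otimes z_r,\qquad\lambda_r>0,
\end{equation}
where $x_r\in\R^k$ and $y_r,z_r\in\R^n$ are independent uniform unit vectors.
Throughout, $k\ge2$ is fixed, $n\to\infty$, and $R$ may depend on $n$.

\subsection{Challenge, ideas and contributions}

\paragraph{Main challenges.}
Earlier dual certificates for random tensors use the near-orthogonality of the
factors in every mode. Here the $x_r$ become dense in a fixed sphere. The
interpolation equations for a certificate are then ill-conditioned, and its
slices have many singular values close to one. Moreover, the rank of a
$k\times n\times n$ tensor is at most $kn$. A loss of one factor $\log n$ would
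therefore remove the whole overcomplete range $R>n$.

\paragraph{Sketch of the idea.}
If \eqref{model} is a nuclear decomposition, then
\begin{equation}\label{obstruction}
|\la y_r,y_s\ra-\la z_r,z_s\ra|\le|x_r-x_s|\qquad\text{for all }r,s.
\end{equation}
The left side has order $n^{-1/2}$, and the smallest right side has order
$R^{-2/(k-1)}$. This forces $R\lesssim n^{(k-1)/4}$. We show that, up to
constants, this and the dimension count are the only obstructions.

We add interpolation equations for all pairs whose first factors are close, which
makes the system well-conditioned. We then bound its solution in spectral norm by
a self-bounding argument. The norm of the solution is controlled by its derivative
in a Gaussian direction, and that derivative is controlled by a small multiple of
the same norm.

\paragraph{Contributions.}
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{The threshold.} For every fixed $k\ge2$, the decomposition
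\eqref{model} stops being nuclear at $R$ of order $\min\{n^{(k-1)/4},kn\}$
(Theorem~\ref{thm:main}). Six slices are necessary and sufficient for exactness
with high probability at a rank proportional to $n$.
\item \emph{Linear constraints.} Below the threshold, \eqref{tnn} recovers $\T$
from $O(Rn)$ Gaussian constraints, which is the optimal order
(Theorem~\ref{thm:gauss}).
\item \emph{Polynomial time.} Below the threshold, the discretized program of
\citet{CZJ} yields all the components, from the full tensor or from these
constraints (Theorem~\ref{thm:alg}).
\end{enumerate}
Our constant $c$ is small, so $ckn$ exceeds $2n$ only when $k$ is a large
constant. We prove no result on sampling individual entries.

\subsection{Related literature}

\emph{Nuclear decompositions and recovery.}
\citet{LPST} propose certifying a CP decomposition by least-squares interpolation.
\citet{KP}, who point out a gap in the overcomplete case of that work, prove
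exactness for random $n\times n\times n$ tensors of rank up to
$n^{3/2}/\operatorname{polylog}n$. Interpolation and its iterative solution are
also our starting point. Their estimates need all three dimensions to be large.
\citet{YZ} analyze completion in terms of multilinear rank, and \citet{GJL} study
the subdifferential of the norm. Our passage from certificates to Gaussian
constraints follows \citet{CRPW}.

\emph{Decomposition algorithms.}
For generic factors and a constant number of slices, simultaneous diagonalization
reaches rank $n$, \citet{Koiran} reaches $4n/3$, and \citet{KMW} reach
$(2-\eta)n$ for each $\eta>0$. The last paper also shows that flattenings of
Koszul--Young type cannot pass $2n$. Genericity is a weaker assumption than ours.
For random factors, sum-of-squares methods reach
$n^{3/2}/\operatorname{polylog}n$ in the cubical format \citep{MSS,KP}, a
vanishing fraction of the maximal rank. We know of no earlier polynomial-time
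guarantee at rank $\Omega(kn)$, with a constant independent of $k$, in the model
\eqref{model}.

\subsection{Organization and notation}

Section~\ref{sec:threshold} reduces the threshold to the existence of a
certificate, which Section~\ref{sec:construct} constructs.
Section~\ref{sec:linear} treats constraints and computation. Technical estimates
are proved in the appendix.

The slices of a tensor $\Q$ are $\Q_1,\dots,\Q_k$, and $\Q(x)=\sum_ix(i)\Q_i$. We
also regard $\Q$ as a trilinear form. We write $|\cdot|$ for Euclidean and
Frobenius norms, $\|\cdot\|$ for operator norms, and
$\|\Q\|_\sigma=\max_{|x|=1}\|\Q(x)\|$ for the norm dual to $\|\cdot\|_*$. The
matrices $X,Y,Z$ have columns $x_r,y_r,z_r$, and
\[
K=X^\top X,\quad A=Y^\top Y-I,\quad B=Z^\top Z-I,\quad
D_x=\diag(X^\top x),\quad\theta_{rs}=(1-K_{rs}^2)^{1/2}.
\]
We abbreviate $D_{e_i}$ to $D_i$. The columns of $P$ indexed by $S$ form $P_S$,
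and $[P_i]_i$ denotes matrices placed side by side. The entrywise product is
$\circ$, and
\[
\kappa(P,P')=\|[p_r\otimes p'_r]_r\|=\|P^\top P\circ P'^\top P'\|^{1/2}.
\]
We use Schur's bound $\|H\circ M\|\le\max_rH_{rr}\|M\|$ for $H\succeq0$. The
\emph{mirror} of a formula exchanges the second and third modes. Constants $c,C$
are absolute, while $c_k,C_k$ may depend on $k$.

\section{The exactness threshold}\label{sec:threshold}

\begin{theorem}\label{thm:main}
There is an absolute $c>0$ such that, for each fixed $k\ge2$:
\begin{enumerate}[label=(\roman*)]
\item If $R\le ckn$, then with probability at least $1-C_kR^2n^{-(k-1)/2}-o(1)$,
\eqref{model} is the unique nuclear decomposition of $\T$ for all positive weights.
\item The probability that \eqref{model} is a nuclear decomposition for some
positive weights is at most $(1+c_kR(R-1)n^{-(k-1)/2})^{-1}$. It is zero if $R>kn$.
\end{enumerate}
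\end{theorem}

Accordingly, the \emph{exact range} is $R=o(n^{(k-1)/4})$ for $2\le k\le5$, and
$R\le ckn$ for $k\ge6$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By duality, a nuclear decomposition admits $\Q$ with $\|\Q\|_\sigma\le1$ and
$\la\Q,a_r\ra=1$ for all $r$. Then $\Q(x_r)z_r=y_r$ and $\Q(x_r)^\top y_r=z_r$.
Hence $A_{rs}-B_{rs}=\Q(x_s-x_r,y_r,z_s)$, which proves \eqref{obstruction}.

A pair violates \eqref{obstruction} if $|x_r-x_s|\le n^{-1/2}<|A_{rs}-B_{rs}|$.
This has probability at least $c_kn^{-(k-1)/2}$. By rotation invariance, violations
by distinct pairs are pairwise independent. If their number has mean $\mu$, its
variance is at most $\mu$, so it vanishes with probability at most $1/(1+\mu)$.

If $R>kn$, choose $\beta\ne0$, depending only on $X,Z$, with
$\sum_r\beta_rx_r\otimes z_r=0$. The existence of $\Q$ forces $Y\beta=0$, which
has probability zero.
\end{proof}

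We now describe the certificate for part (i). Let $\sim$ be a symmetric relation
on $[R]$ containing all pairs with $|K_{rs}|>1/2$, and let $S_r=\{s:s\sim r\}$.
Put $w^0_{rr}=x_r$ and, for $r\ne s$,
\[
w^0_{rs}=A_{rs}\phi_{rs}+B_{rs}\phi_{sr},\qquad
\phi_{rs}=\frac{x_s-K_{rs}x_r}{1-K_{rs}^2},\qquad|\phi_{rs}|=\theta_{rs}^{-1}.
\]
Then $\la w^0_{rs},x_s\ra=\la y_r,y_s\ra$ and $\la w^0_{rs},x_r\ra=\la z_r,z_s\ra$.
Our interpolation equations are
\begin{equation}\label{interp}
\Q(x_r)z_r=y_r,\qquad\Q(x_r)^\top y_r=z_r,\qquad
\Q(\cdot,y_r,z_s)=w^0_{rs}\quad(r\sim s).
\end{equation}
We seek a solution close to $\Q^0=\sum_ra_r$ in the norm
\[
\|\D\|_\natural=\max\Big\{\|\D\|_\sigma,\ \max_r\|[\D_iZ_{S_r}]_i\|,\
\max_r\|[\D_i^\top Y_{S_r}]_i\|\Big\}.
\]
Set $\delta=1/100$ and $M_r=[D_iB_{S_r}]_i$.

\begin{definition}
The factors are \emph{certified} if, for some such relation, $\theta_{rs}\ge n^{-3}$
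for all $r\ne s$ and the following conditions and their mirrors hold.
\begin{enumerate}[label=(\alph*)]
\item $k|S_r|\le n$ and $\|A_{S_rS_r}\|\le\delta$ for all $r$, and $\|K\circ A\|\le1/2$.
\item $\|YM_r\|\le\delta$ for all $r$.
\item $\big\|\sum_{r:|\la x,x_r\ra|<0.9}\la x,x_r\ra y_rz_r^\top\big\|\le0.9+\delta$
for all unit $x$.
\item Some solution $\Q$ of \eqref{interp} has $\|\Q-\Q^0\|_\natural\le\delta$ and
$|\Q|\le C\sqrt R$.
\end{enumerate}
\end{definition}

By (a) and Schur's bound, the Gram matrix of the $a_r$ is within $1/2$ of the
identity.

\begin{lemma}\label{lem:verify}
Suppose the factors are certified, $\Q'$ solves \eqref{interp}, and
$\|\Q'-\Q^0\|_\natural\le2\delta$. Then every unit rank-one tensor $a$ satisfies
$1-\la\Q',a\ra\ge cn^{-6}\min_r|a-a_r|^2$.
\end{lemma}

\begin{proof}
Let $a=x\otimes y\otimes z$ with unit factors, and let
$S=\{r:|\la x,x_r\ra|\ge0.9\}$. Negating both $x_r$ and $z_r$ preserves all
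hypotheses, so assume $\la x,x_r\ra\ge0.9$ on $S$. Then $K_{rs}\ge0.62$, and hence
$r\sim s$, for $r,s\in S$. Put
\[
H(x)=\begin{bmatrix}I&-\Q'(x)\\-\Q'(x)^\top&I\end{bmatrix},\qquad\psi_r=(y_r,z_r).
\]
Write $\psi=(y,z)=\sum_{r\in S}\mu_r\psi_r+\psi'$ with $\psi'\perp\psi_r$ for
$r\in S$. Let $\beta_r=\mu_r(x-x_r)$ and $\beta=(\beta_r)_{r\in S}$. We estimate
the three parts of $\psi^\top H(x)\psi=2(1-\la\Q',a\ra)$.

First, $w^0_{rs}+w^0_{sr}=(A+B)_{rs}(x_r+x_s)/(1+K_{rs})$ for $r\ne s$. Therefore
\[
\psi_r^\top H(x)\psi_s=\frac{(2I+A+B)_{rs}}{1+K_{rs}}\,\la x-x_r,x-x_s\ra
\qquad(r,s\in S).
\]
Since $|x-x_r|^2\le0.2$, entrywise multiplication by
$(1-K_{rs})/2=|(x-x_r)-(x-x_s)|^2/4$ multiplies operator norms by at most $0.2$.
By a geometric series, multiplication by $1/(1+K_{rs})$ does not increase them.
The first part is thus at least $(1-2\delta)|\beta|^2$.

Second, $H(x_r)\psi_r=0$, so
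$\sum_r\mu_rH(x)\psi_r=-\sum_r(\Q'(\beta_r)z_r,\Q'(\beta_r)^\top y_r)$. For any
$t\in S$, extending $\beta$ by zero to $S_t$ gives
\[
\sum_{r\in S}\Q^0(\beta_r)z_r=\sum_{r\in S}\la\beta_r,x_r\ra y_r+YM_t\beta.
\]
Hence $\sum_r\mu_rH(x)\psi_r$ is within $3\sqrt2\,\delta|\beta|$ of
$-\sum_r\la\beta_r,x_r\ra\psi_r$, which is orthogonal to $\psi'$. The cross term is
at least $-6\sqrt2\,\delta|\beta||\psi'|$.

Third, write $\psi'=(y',z')$. For $r\in S$ we have $\la y',y_r\ra=-\la z',z_r\ra$,
so these indices contribute nonpositively to $\Q^0(x,y',z')$. By (c),
$\psi'^\top H(x)\psi'\ge(0.1-3\delta)|\psi'|^2$.

Adding the parts, $\gamma:=1-\la\Q',a\ra\ge(|\beta|^2+|\psi'|^2)/40$. We may assume
$\gamma\le cn^{-6}$, so that $S$ is nonempty. Let $x_t$ be nearest to $x$ among
$t\in S$. The other $r\in S$ have $|x-x_r|\ge n^{-3}/2$. Thus
$|\psi-\mu_t\psi_t|\le Cn^3\sqrt\gamma$. It follows that
$\big||\mu_t|-1\big|\le Cn^3\sqrt\gamma$ and $|x-x_t|\le C\sqrt\gamma$, whence
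$|a-a_t|\le Cn^3\sqrt\gamma$.
\end{proof}

\begin{proposition}\label{prop:cert}
If $R\le ckn$, the factors are certified with probability at least
$1-C_kR^2n^{-(k-1)/2}-o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For certified factors, Lemma~\ref{lem:verify} gives $\|\Q\|_\sigma=1$, attained
only at the $a_r$. Thus $\|\T\|_*=\sum_r\lambda_r$, and every nuclear decomposition
uses only the $a_r$. These are linearly independent.
\end{proof}

\begin{remark}
\citet{CZJ} represent $\|\T\|_*$ by a semidefinite program supported on a finite,
unknown set of sphere points. For certified factors, a finite set is an exact
support if and only if it contains $x_r$ or $-x_r$ for every $r$. Indeed, singular
value decompositions of an optimal solution give a nuclear decomposition.
\end{remark}

\section{Construction of the certificate}\label{sec:construct}

This section proves Proposition~\ref{prop:cert}. We have
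$\Pr(\theta_{rs}\le t)\le C_kt^{k-1}$, so the separation $\theta_{rs}\ge n^{-3}$
holds with probability $1-o(1)$.

\subsection{Gaussian linearization}

Write $\rms\xi=(\E\xi^2)^{1/2}$. A centered Gaussian array is
\emph{$L$-dominated} if its covariance is at most $(L^2/n)I$. Increasing the
covariance increases the $\rms$ of any seminorm. For a Gaussian matrix put
\[
\col(G)=\|\E G^\top G\|^{1/2}=\max_{|\beta|=1}\rms|G\beta|.
\]
If $G$ is $L$-dominated and has $m$ rows, then $\col(G)\le L\sqrt{m/n}$.
\citet[Theorem 1.2]{BBH} show that an $L$-dominated matrix with at most $n^3$ rows
and columns satisfies
\begin{equation}\label{bbh}
\rms\|G\|\le C\big(\col(G)+\col(G^\top)+Ln^{-1/2}\log^{3/2}n\big).
\end{equation}
Here we used dilation, Young's inequality and the equivalence of Gaussian moments.
By concentration, the corresponding bound holds for a maximum over polynomially
many such matrices.

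Let $\omega=(Y,Z)$. Given $\omega$, let $\dot\omega=(\dot Y,\dot Z)$ have
independent $N(0,I/n)$ columns projected onto the tangent spaces of the spheres.
We write $\dot F$ for the derivative of $F(\omega)$ in this direction. For
Lipschitz $F$ with values in a finite-dimensional seminormed space,
\begin{equation}\label{pisier}
\rms\|F-\E F\|\le C\rms\|\dot F\|.
\end{equation}
This is the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier}, applied after
writing each column as $g/|g|$ with $g\sim N(0,I/n)$. The substitution costs a
factor $\max|g|^{-1}$, which is independent of $\omega$ and has bounded $\rms$.

The next lemma, proved in Appendix~\ref{app:wick}, is a moment comparison in the
manner of \citet{HT} and \citet{Buchholz}.

\begin{lemma}\label{lem:wick}
Let $P_1,\dots,P_R$ be fixed matrices with $m\le n^3$ rows. Put
$p=\max_s\|P_s\|$ and $q=\|[P_s]_s\|/\sqrt n$. Let $F=[P_s\otimes g_s]_s$ and
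$F'=[P_s\otimes g'_s]_s$, where the $g_s,g'_s$ are independent and each is
$N(0,I/n)$ or uniform on the sphere of $\R^n$. Then
\[
\rms\|F\|\le C(p+q),\qquad
\rms\|F^\top F'\|\le C(p+q)\big(q+p\sqrt{(\log n)/n}\big).
\]
\end{lemma}

\subsection{A bounded number of slices}

Let $k_0$ be the absolute constant chosen in the next subsection, and suppose
$k<k_0$. By decreasing $c$, we may take $R/n$ as small as we wish in terms of
$k_0$. We may also assume $R\le n^{(k-1)/4}$, since otherwise
Proposition~\ref{prop:cert} is vacuous. Relate all pairs. With probability
$1-o(1)$ we have $\|A\|,\|B\|\le C\sqrt{R/n}+o(1)$, which gives (a)--(c).

Let $W^0_i$ be the matrix of $i$th coordinates of the $w^0_{rs}$, and set
\[
\Q_i=Y(I+A)^{-1}W^0_i(I+B)^{-1}Z^\top.
\]
Then $\Q(\cdot,y_r,z_s)=w^0_{rs}$. The vector $\Q(x_s)z_s$ lies in the span of the
$y_r$ and has the same inner products with them as $y_s$. With the mirror
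statement, this proves \eqref{interp}. Each slice has rank at most $R$, and
$\Q^0_i=YD_iZ^\top$. So (d) follows once all $\|W^0_i-D_i\|$ are below a small
constant $t=t(k_0)$.

Call $r\ne s$ a \emph{collision} if $\theta_{rs}\le\theta_*:=n^{-1/2}\log^2n$.
Two collisions share an index with probability at most
$C_kR^3\theta_*^{2(k-1)}=o(1)$. Otherwise, the part of $W^0_i$ on collisions has
norm equal to its largest entry in absolute value. Moreover,
\[
\Pr\big(\max_{r\ne s}|w^0_{rs}|>t/2\big)\le C_kR^2\,\E(|A_{12}|+|B_{12}|)^{k-1}
\le C_kR^2n^{-(k-1)/2}.
\]
For the other pairs, consider
$n^{-1}\sum_s\theta_{rs}^{-2}1_{\theta_{rs}>\theta_*}$. Its terms are at most
$\log^{-4}n$. Its mean is $O(R/\sqrt n)$ for $k=2$, $O(R\log n/n)$ for $k=3$, and
at most $C_kR/n$ for $k\ge4$. By Chernoff's bound, all these sums are at most
$C_kR/n+o(1)$ with probability $1-o(1)$.

Condition on such an $X$. The matrix $\dot A$ is $2\|Y\|$-dominated, and likewise
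for $\dot B$. Comparing them with independent Gaussian entries, \eqref{bbh} and
\eqref{pisier} bound the $\rms$ norm of the remaining part of $W^0_i-D_i$ by
$C_k\sqrt{R/n}+o(1)$. By Poincar\'e's inequality this norm has variance
$O(\log^{-4}n)$. This proves Proposition~\ref{prop:cert} for $k<k_0$.

\subsection{Many slices: a well-conditioned system}

Fix a small absolute $\eps>0$. Constants $C$ below do not depend on it. Let
$k\ge k_0(\eps)$, $R\le\eps^2kn$ and $\nu=e^{-\sqrt k}$. We take $k_0$ so large
that each of the finitely many expressions $k^C\nu^{1/3}$ below is much smaller
than $\eps$. Declare $r\sim s$ when $|K_{rs}|>\eps$. Let $J$ be the zero--one
matrix of this relation, and put $K^c=J\circ K$ and $K^f=K-K^c$.

With probability $1-o(1)$, for all unit $x$ and all $r$,
\begin{equation}\label{xcond}
\|X\|\le2\eps\sqrt n,\quad\#\{s:|\la x,x_s\ra|>\eps\}\le\nu n,\quad
\min_{s\ne r}\theta_{rs}\ge n^{-1/10},\quad
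\sum_{s\in S_r\setminus\{r\}}\theta_{rs}^{-2}\le\nu n.
\end{equation}
To see this, enlarge the sample to $R=\lfloor\eps^2kn\rfloor$. The first two bounds
are laws of large numbers, the second uniformly over caps. The third is a union
bound. The density of $K_{rs}$ is at most $\sqrt k(1-t^2)^{(k-3)/2}$, so
$\E\theta_{rs}^{-2}1_{r\sim s}\le2\sqrt k\,e^{-\eps^2(k-5)/2}$. Hoeffding's
inequality, with terms truncated at $n^{1/5}$, gives the fourth. We condition on
$X$ satisfying \eqref{xcond}.

Consider triples $h=(U,V,W)$ with $U,V\in\R^{n\times R}$ and
$W=(w_{rs})_{r\sim s}$, $w_{rs}\in\R^k$. Let $W_i$ be the matrix of $i$th
coordinates, extended by zero. Define a tensor $\sB h$ by
\[
(\sB h)_i=UD_iZ^\top+YD_iV^\top+YW_iZ^\top.
\]
Equations \eqref{interp} read $\sB^*\Q=h^0:=(Y,Z,W^0)$. Multiplying out gives
$\sB^*\sB=\sL+\sE$, where
\begin{align*}
(\sL h)_U&=U+Y(K^c\circ V^\top Z)+Y\textstyle\sum_iW_iD_i,\\
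(\sL h)_{W_i}&=W_i+J\circ(Y^\top UD_i+D_iV^\top Z),\\
(\sE h)_U&=U(K\circ B)+Y(K^f\circ V^\top Z)+Y\textstyle\sum_iW_iBD_i,\\
(\sE h)_{W_i}&=J\circ(Y^\top UD_iB+AD_iV^\top Z+AW_i+W_iB+AW_iB).
\end{align*}
The $V$-blocks are the mirrors of the $U$-blocks, with $W_i$ transposed.

\begin{lemma}\label{lem:cond}
With probability at least $1-e^{-c_kn}$, conditions (a)--(c) hold, as do the
following bounds and their mirrors:
\[
\|Y\|\le\sqrt k,\qquad\max_{|S|\le\nu n}\|A_{SS}\|\le\eps,\qquad
\|A\circ B\|\le\eps,\qquad\|K\circ A\|+\|K^f\circ A\|+\|\sE\|\le C\eps.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cond}. Let $\G$ be the set of $\omega$ satisfying
the displayed bounds and their mirrors. On $\G$, the numbers $\kappa(X,Y)$,
$\kappa(X,Z)$, $\kappa(Y,Z)$, $\|Y_{S_r}\|$ and $\|Z_{S_r}\|$ are at most $2$. In
particular, $\|\sL\|\le C$ and $\|\sB\|\le C$.

The operator $\sL$ has an explicit right inverse on the relevant subspace. Let
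$\Lambda$ fix $U,V$ and multiply $w_{rs}$ by
$\Lambda_{rs}=I-x_rx_r^\top-x_sx_s^\top$. Then $\|\Lambda\|\le1$. Call $h$
\emph{compatible} if
\[
\la w_{rs},x_s\ra=\la y_r,u_s\ra,\qquad\la w_{rs},x_r\ra=\la v_r,z_s\ra
\qquad(r\sim s).
\]
The triple $h^0$ and all elements of the range of $\sB^*$ are compatible. For
compatible $h$,
\[
\la\Lambda_{rs}w_{rs},x_s\ra=-K_{rs}\la v_r,z_s\ra,\qquad
\Lambda_{rs}w_{rs}+x_s\la y_r,u_s\ra+x_r\la v_r,z_s\ra=w_{rs}.
\]
These identities and the mirror of the first say that $\sL\Lambda h=h$. Hence
$\sB^*\sB\Lambda=I+\sE\Lambda$ on compatible triples, and $\sE\Lambda$ preserves
compatibility. A Neumann series now shows that, on $\G$,
\[
\Q=\sB\sS\Lambda h^0,\qquad\sS=(I+\Lambda\sE)^{-1},
\]
solves \eqref{interp}. Note that $\|\sS-I\|\le C\eps$.

Write $\Lambda h^0=b^0+b^1$. Here $b^0$ has blocks $U=Y$, $V=Z$, $W_i=-D_i$, and
$b^1$ contains the entries $\Lambda_{rs}w^0_{rs}$ with $r\ne s$. Then
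$\sB b^0=\Q^0$.

\subsection{A self-bounding estimate}

For $\omega\in\G$, define seminorms
\begin{align*}
\Phi(U)&=\kappa(X,U)+\kappa(Z,U)+\max_r\|U_{S_r}\|+\|\sB(U,0,0)\|_\natural,\\
\Xi(h)&=\|K^f\circ V^\top Z\|+\|K^f\circ U^\top Y\|,\\
\Psi(W)&=\|[W_iZ^\top]_i\|+\|[W_i^\top Y^\top]_i\|
+\Big\|\sum_iW_iD_i\Big\|+\Big\|\sum_iD_iW_i\Big\|\\
&\qquad+\max_i\|W_i\|+\|\sB(0,0,W)\|_\natural.
\end{align*}
Let $\Phi'$ be the mirror of $\Phi$, and put
$N(h)=\Phi(U)+\Phi'(V)+\Xi(h)+\Psi(W)$. Clearly $\Psi(W)\le k^C\max_i\|W_i\|$.
The following estimates are proved in Appendix~\ref{app:deriv}.

\begin{lemma}\label{lem:deriv}
Fix $\omega\in\G$.
\begin{enumerate}[label=(\roman*)]
\item An $L$-dominated tensor $\D$ has $\rms\|\D\|_\natural\le CL$. This needs only
condition (a).
\item An $L$-dominated $n\times R$ matrix $G$ has
$\rms\Phi(G)\le C(\col(G)+\eps L)$. For fixed $P$, it has
$\rms\|K^f\circ P^\top G\|\le C\eps L\,\kappa(X,P)$.
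\item For fixed $h$, the Gaussian triple $\dot\sE h$ is $CN(h)$-dominated.
\item Each of its first two blocks $G$ has
$\col(G)\le C(\eps N(h)+\Xi(h)+\Psi(W))$. For $h=b^0$ we have $\col(G)\le C\eps$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:self}
The triple $f=\sS(b^0+b^1)-b^0$ satisfies $\rms(1_\G N(f))\le C\eps$.
\end{proposition}

\begin{proof}
The coefficients $\theta_{rs}^{-1}$ in $b^1$ are unbounded. To handle them, we run
the argument for two kinds of input $b$:
\[
\alpha=1:\ b=b^0+b^1;\qquad\qquad\alpha=0:\ b=(0,0,\Gamma),
\]
where $\Gamma$ is deterministic. In both cases put $h=\sS b$ and
$f=h-\alpha b^0=(U,V,W)$.

To apply \eqref{pisier}, multiply these functions by the cutoff
$\max\{0,1-n\operatorname{dist}(\omega,\G)\}$. On its support $\|\sS\|\le2$, and all
quantities and derivatives below are polynomially bounded in $n$, times $|\Gamma|$
if $\alpha=0$. The complement of $\G$ thus contributes at most
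$e^{-c_kn}(\alpha+|\Gamma|)$ to each estimate, where $\Gamma=0$ if $\alpha=1$. We
suppress these errors and compute on $\G$, where the cutoff equals one.

\emph{Step 1: symmetries.}
The set $\G$ is invariant under sign changes of individual columns. Under
$Y\mapsto-Y$, the block $U$ is odd and $V,W$ are even. The mirror statement also
holds.

Negating only $y_r$ conjugates $\sS$ by the map that negates $v_r$ and row $r$ of
$W$. Negating $z_s$ acts in the same way on $u_s$ and column $s$ of $W$. Put
$\bar W=\E W$.

If $\alpha=0$, these symmetries show that $\Gamma_{rs}$ contributes to the means of
$w_{r's'}$, $\la v_{r'},z_{s'}\ra$ and $\la y_{r'},u_{s'}\ra$ only when
$(r',s')=(r,s)$. In particular,
\begin{equation}\label{meanzero}
\bar w_{rs}=H_{rs}\Gamma_{rs},\qquad\|H_{rs}\|\le2,
\end{equation}
with $H_{rs}$ independent of $\Gamma$. If $\alpha=1$, negating $y_r$ and $z_r$
together shows that these means vanish off the diagonal. In both cases, the two
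matrices in $\Xi(f)$ have mean zero.

We also need the following consequence of \eqref{pisier}. If a tensor function
$\D$ is odd in $Y$ and odd in $Z$, then
\begin{equation}\label{tensorpisier}
\rms\|\D\|_\natural\le C\rms\|\dot\D\|_\natural.
\end{equation}
Indeed, $\D$, $\D_iZ_{S_r}$ and $\D_i^\top Y_{S_r}$ have mean zero, and
\eqref{pisier} bounds $\|\D\|_\sigma$ directly. Differentiating $[\D_iZ_{S_r}]_i$
gives the extra term $[\D_i\dot Z_{S_r}]_i$. Its bilinear form at unit vectors has
variance at most $\|\D\|_\sigma^2/n$. Nets of total size $e^{Cn}$ bound its norm,
maximized over $r$, by $C\|\D\|_\sigma$ in $\rms$. This proves
\eqref{tensorpisier}. Applied to $\Q^0$, it gives $\rms N(b^0)\le C$.

\emph{Step 2: the derivative.}
We have
\[
\dot f=\alpha\sS\dot b^1+G,\qquad
G=-\Lambda\dot\sE h+(\sS-I)(\alpha\dot b^0-\Lambda\dot\sE h).
\]
Define
\[
\ell=\alpha+\rms N(f),\qquad
\rho=\alpha\rms N(\sS\dot b^1)+(1-\alpha)\max_i\|\bar W_i\|.
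\]
By Lemma~\ref{lem:deriv}(iii)--(iv), given $\omega$, the triple $G$ is
$L(\omega)$-dominated with $\rms L\le C\ell$, and
\begin{equation}\label{colbound}
\col(G_U)+\col(G_V)\le C\big(\eps L+\Xi(f)+\Psi(W)\big).
\end{equation}
Call a quantity \emph{small} if its $\rms$ is at most $C\eps\ell+k^C\rho$. We show
that every part of $N(f)$ is small. Whenever we use \eqref{pisier}, the term
$\alpha\sS\dot b^1$ contributes at most $C\rho$.

\emph{Step 3: the third block.}
Put $W^\circ=W-\bar W$. The matrix $J$ has at most $\nu n$ ones in each row and
column. By \eqref{bbh} and \eqref{pisier},
\[
\rms\max_i\|W^\circ_i\|\le C(\sqrt\nu+o(1))\ell+C\rho.
\]
So $k^C\max_i\|W_i^\circ\|$ is small, and hence so is $\Psi(W^\circ)$. If
$\alpha=0$, then $\Psi(\bar W)\le k^C\rho$ is small as well.

Let $\alpha=1$. Then $\bar W$ is diagonal, with entries $m_r\in\R^k$. Put
$\hat X=[m_r]_r$. Split $b=\sum_tb^{(t)}$, where $b^{(t)}$ contains
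\[
u_t=y_t,\quad v_t=z_t,\quad w_{tt}=-x_t,\quad
w_{rt}=A_{rt}\Lambda_{rt}\phi_{rt},\quad w_{ts}=B_{ts}\Lambda_{ts}\phi_{st}
\]
for $r,s\in S_t\setminus\{t\}$. For $t\ne r$, the $(r,r)$ entry of
$(\sS-I)b^{(t)}$ is odd in $y_r$. Thus only $b^{(r)}$ contributes to $m_r$. By
\eqref{xcond}, $\E|b^{(r)}|^2\le3+2\nu$, so
\[
\max_r|m_r|\le C\eps.
\]

We next bound $\|\hat X\|$. The equation $h+\Lambda\sE h=b$ gives
$m_r=-\Lambda_{rr}\xi_r$ with $\xi_r=\E(\sE h)_{rr}$. Since $\Lambda_{rr}$ is a
reflection, $\|\hat X\|\le\|[\xi_r]_r\|+C\eps\|X\|$. Fix a unit $e\in\R^k$, and
consider the vector $(\la(\sE h)_{rr},e\ra)_r$.
\begin{itemize}
\item The first block $U'$ of $h$ contributes $(Y^\top U'\circ B)X^\top e$. Its
norm is at most $2\kappa(Y,Z)\kappa(U',Z)\|X\|\le C\eps\sqrt n\,N(h)$. The second
block is the mirror.
\item The diagonal entries $m_r-x_r$ contribute $(A\circ B)(\hat X-X)^\top e$, of
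norm at most $\eps(\|\hat X\|+\|X\|)$.
\item The block $W^\circ$ contributes at most $k^C\sqrt n\max_i\|W_i^\circ\|$.
\end{itemize}
Take expectations, maximize over $e$, and absorb $\eps\|\hat X\|$. This shows that
$\|\hat X\|/\sqrt n$ is small.

The first two terms of $\Psi(\bar W)$ are $\kappa(\hat X,Z)$ and
$\kappa(\hat X,Y)$, which are now small by Lemma~\ref{lem:wick}. The next three are
at most $\max_r|m_r|$. The derivative of $\sB(0,0,\bar W)$ is dominated by the sum
of the first two, so \eqref{tensorpisier} and Lemma~\ref{lem:deriv}(i) bound the
last. Thus $\Psi(W)$ is small in both cases.

\emph{Step 4: the first two blocks.}
The derivative of $K^f\circ V^\top Z$ is $K^f\circ(\dot V^\top Z+V^\top\dot Z)$. By
Step 1, \eqref{pisier} and Lemma~\ref{lem:deriv}(ii), $\Xi(f)$ is small. Hence the
right side of \eqref{colbound} is small, and Lemma~\ref{lem:deriv}(ii) shows that
$\Phi(\dot U)$ is small.

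The first three seminorms in $\Phi$ do not depend on $Y$, and $\E[U\mid Z]=0$.
Apply \eqref{pisier} in $Y$ alone. Adding the independent derivative in $Z$ only
increases the right side, so these three terms of $\Phi(U)$ are small. The
derivative of $\sB(U,0,0)$ is $\sB(\dot U,0,0)$ plus a $\kappa(X,U)$-dominated
tensor. So the fourth term is small by \eqref{tensorpisier}. The mirror argument
handles $V$.

\emph{Step 5: closing the estimate.}
We have proved $\rms N(f)\le C\eps(\alpha+\rms N(f))+k^C\rho$. For small $\eps$,
\begin{equation}\label{closed}
\rms N(f)\le C\eps\alpha+k^C\rho.
\end{equation}
It remains to bound $\rho$ when $\alpha=1$. Since
$\|Y_{S_r}\|,\|Z_{S_r}\|\le2$, the array $(\dot A_{rs},\dot B_{rs})_{r\sim s}$ is
$C$-dominated. Therefore $\rho\le C\rms N(\sS(0,0,\Gamma))$, where $\Gamma_{rr}=0$,
\[
\Gamma_{rs}=\Lambda_{rs}(\gamma_{rs}\phi_{rs}+\gamma'_{rs}\phi_{sr})
\qquad(r\sim s,\ r\ne s),
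\]
and the $\gamma_{rs},\gamma'_{rs}$ are independent $N(0,1/n)$ variables,
independent of $\omega$.

Condition on $\Gamma$ and use \eqref{closed} with $\alpha=0$. Averaging over
$\Gamma$ gives $\rho\le k^C\rms\max_i\|\bar W_i\|+o(1)$, with $\bar W$ as in
\eqref{meanzero}. Each $\bar W_i$ has independent Gaussian entries of variance at
most $C\theta_{rs}^{-2}/n$. By \eqref{xcond} and \eqref{bbh},
$\rho\le k^C\sqrt\nu+o(1)$. Now \eqref{closed} with $\alpha=1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert} for $k\ge k_0$]
Lemma~\ref{lem:cond} gives (a)--(c). We have
$\|\Q-\Q^0\|_\natural=\|\sB f\|_\natural\le N(f)$. By Step 2 and \eqref{xcond}, the
gradient of $\|\sB f\|_\natural$ has norm at most $k^C(n^{1/10}+N(b^0)+N(f))$. After
the cutoff, Poincar\'e's inequality bounds its variance by $C_kn^{-4/5}$. So
Proposition~\ref{prop:self} gives $\|\Q-\Q^0\|_\natural\le C\eps\le\delta$ with
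probability $1-o(1)$.

Finally, $|\Q|\le C(|b^0|+|b^1|)$ and $|b^0|^2=3R$. Also
$|b^1|^2\le2\sum_{r\sim s,\,r\ne s}\theta_{rs}^{-2}(A_{rs}^2+B_{rs}^2)$. This bound
has mean at most $4\nu R$. By pairwise independence and \eqref{xcond}, its variance
is $o(R)$. Hence $|\Q|\le C\sqrt R$ with probability $1-o(1)$.
\end{proof}

\section{Linear constraints and a polynomial-time method}\label{sec:linear}

\begin{theorem}\label{thm:gauss}
Let $k$ be fixed and $R$ lie in the exact range. Let $\sA$ consist of $d\ge CRn$
independent standard Gaussian constraints, independent of the factors. With
probability $1-o(1)$, for all positive weights, every feasible point of
\eqref{tnn} satisfies
\[
\|\T'\|_*\ge\|\T\|_*+|\T'-\T|.
\]
In particular, $\T$ is the unique minimizer.
\end{theorem}

The order $Rn$ is necessary for any method. Even when $X$ and $Z$ are known, $\T$
ranges over an open subset of a linear space of dimension $Rn$.

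\begin{proof}
Condition on certified factors. Let $\Pi$ project onto the span of all
$x_r\otimes u\otimes z_r$, $x_r\otimes y_r\otimes v$ and $w\otimes y_r\otimes z_s$
with $r\sim s$. By (a), its rank is at most $3Rn$. Let
\[
\mathcal F=\{\Q+\D:\ \Pi\D=0,\ \|\D\|_\natural\le\delta\}.
\]
By Lemma~\ref{lem:verify}, every member of $\mathcal F$ is a subgradient of the
nuclear norm at $\T$. Let $\mathcal C$ be the set of unit tensors $\Delta$ with
$\la\Q',\Delta\ra\le1$ for all $\Q'\in\mathcal F$.

For a standard Gaussian tensor $G$, put $t=\|G-\Pi G\|_\natural/\delta$.
Lemma~\ref{lem:deriv}(i) gives $\E t\le C\sqrt n$. Since
$G-\Pi G=t(\Q'-\Q)$ for some $\Q'\in\mathcal F$,
\[
\E\sup_{\Delta\in\mathcal C}\la G,\Delta\ra\le\E|\Pi G|+(1+|\Q|)\,\E t\le C\sqrt{Rn}.
\]
By the theorem of \citet{Gordon}, $\ker\sA$ misses a subset of the sphere of
Gaussian width $w<\sqrt{d-1}$ with probability at least
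$1-e^{-(\sqrt{d-1}-w)^2/2}$. When it misses $\mathcal C$, each
$\Delta\in\ker\sA$ has a subgradient $\Q'$ with $\la\Q',\Delta\ra\ge|\Delta|$.
\end{proof}

A finite set $\Upsilon$ of unit vectors in $\R^k$ is a \emph{$\tau$-hitting set} if
each unit vector has inner product at least $\tau$ with some member. Grids give
such sets of size $C_k(1-\tau)^{-(k-1)/2}$. The discretized semidefinite program of
\citet{CZJ} is equivalent to
\begin{equation}\label{sdp}
\min\Big\{\sum_{x\in\Upsilon}\|P_x\|_*:\
\sA\Big(\sum_{x\in\Upsilon}x\otimes P_x\Big)=\sA(\T)\Big\}.
\end{equation}
By their Theorem 3, its value is at most $\|\T\|_*/\tau^2$.

\begin{theorem}\label{thm:alg}
Let $k$ be fixed and $R$ lie in the exact range. Suppose that $\sA$ is the identity
or is as in Theorem~\ref{thm:gauss}. There is an algorithm for which the following
holds with probability $1-o(1)$. Given $\sA$, $\sA(\T)$ and
$0<\eta\le\min_r\lambda_r/\sum_r\lambda_r$, it returns $R$ rank-one tensors that,
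after reordering, are within $\eta\sum_s\lambda_s$ of the $\lambda_ra_r$ in
Frobenius norm. It uses $(n/\eta)^{O(k)}$ real arithmetic operations.
\end{theorem}

\begin{proof}
For the analysis, scale so that $\sum_r\lambda_r=1$. Let $\zeta=c\eta^4n^{-8}$ and
$\tau=1-\zeta/5$. Program \eqref{sdp} has $(n/\eta)^{O(k)}$ variables. Its
objective is a norm, polynomially equivalent to the Euclidean norm, and its
feasible set is affine. The ellipsoid method therefore finds a feasible point of
value at most $1+\zeta$ in the stated time.

Singular value decompositions turn this point into $\hat\T=\sum_jc_j\hat a_j$, with
$c_j>0$, $\sum_jc_j\le1+\zeta$ and unit rank-one $\hat a_j$. We have
$|\hat\T-\T|\le\zeta$, trivially or by Theorem~\ref{thm:gauss}. Hence
$\sum_jc_j(1-\la\Q,\hat a_j\ra)\le C\sqrt R\,\zeta$. Put $t=\eta/100$.
Lemma~\ref{lem:verify} and the Cauchy--Schwarz inequality give
\[
\sum_jc_j\min_r|\hat a_j-a_r|\le Cn^4\sqrt\zeta\le t^2.
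\]
Move each mass $c_j$ to the nearest $a_r$. The Gram matrix of the $a_r$ is within
$1/2$ of the identity, so the resulting masses are within $4t^2$ of the
$\lambda_r$. Thus the original masses total at most $t$ outside the balls of radius
$t$ about the $a_r$, and they total $\lambda_r\pm2t$ in the $r$th ball.

Retain $\hat a_j$ if the mass within distance $2t$ of it exceeds $2t\sum_jc_j$.
Every retained point is within $3t$ of some $a_r$, and every point within $t$ of an
$a_r$ is retained. Since $|a_r-a_s|\ge1$, a maximal $1/2$-separated set of retained
points has exactly one point for each $r$. Multiply each by the mass within
distance $4t$ of it. The error is at most $6t<\eta$.
\end{proof}

\section{Conclusion}

For random tensors with a fixed number $k$ of slices, the nuclear norm identifies
the planted decomposition up to rank of order $\min\{n^{(k-1)/4},kn\}$. The first
term comes from nearly coincident first factors and the second from dimension.
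Below this threshold, sphere discretization gives a polynomial-time method that
uses the optimal order of Gaussian constraints.

Several questions remain. We do not know the best constant $c$, or whether sampling
$O(Rn)$ entries suffices when $R$ is proportional to $n$. Also,
Theorem~\ref{thm:main}(ii) concerns the decomposition only. For $k\le5$,
\eqref{tnn} may recover the tensor itself above the threshold.

\begin{thebibliography}{99}
\bibitem[Bandeira et~al.(2023)]{BBH} A.~Bandeira, M.~Boedihardjo, R.~van Handel.
Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[Buchholz(2001)]{Buchholz} A.~Buchholz. Operator Khintchine inequality in
non-commutative probability. \emph{Math. Ann.} 319, 2001.
\bibitem[Chandrasekaran et~al.(2012)]{CRPW} V.~Chandrasekaran, B.~Recht,
P.~Parrilo, A.~Willsky. The convex geometry of linear inverse problems.
\emph{Found. Comput. Math.} 12, 2012.
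\bibitem[Chen et~al.(2026)]{CZJ} R.~Chen, N.~Zhang, B.~Jiang. Tensor nuclear norm
minimization with linear constraints. arXiv:2609.33219.
\bibitem[Friedland and Lim(2018)]{FL} S.~Friedland, L.-H.~Lim. Nuclear norm of
higher-order tensors. \emph{Math. Comp.} 87, 2018.
\bibitem[Gordon(1988)]{Gordon} Y.~Gordon. On Milman's inequality and random
subspaces which escape through a mesh in $\R^n$. Lecture Notes in Math. 1317, 1988.
\bibitem[Guan et~al.(2025)]{GJL} J.~Guan, B.~Jiang, Z.~Li. On decomposability and
subdifferential of the tensor nuclear norm. arXiv:2510.04647.
\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{HT} U.~Haagerup, S.~Thorbj{\o}rnsen.
Random matrices and K-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 1999.
\bibitem[He et~al.(2023)]{HHJL} S.~He, H.~Hu, B.~Jiang, Z.~Li. Approximating tensor
norms via sphere covering: bridging the gap between primal and dual.
\emph{SIAM J. Optim.} 33, 2023.
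\bibitem[Hu et~al.(2025)]{HJL} H.~Hu, B.~Jiang, Z.~Li. Complexity and computation
for the spectral norm and nuclear norm of order three tensors with one fixed
dimension. arXiv:2212.14775.
\bibitem[Kivva and Potechin(2020)]{KP} B.~Kivva, A.~Potechin. Exact nuclear norm,
completion and decomposition for random overcomplete tensors via degree-4 SOS.
arXiv:2011.09416.
\bibitem[Koiran(2024)]{Koiran} P.~Koiran. An efficient uniqueness theorem for
overcomplete tensor decomposition. arXiv:2404.07801.
\bibitem[Kothari et~al.(2024)]{KMW} P.~Kothari, A.~Moitra, A.~Wein. Overcomplete
tensor decomposition via Koszul--Young flattenings. arXiv:2411.14344.
\bibitem[Li et~al.(2016)]{LPST} Q.~Li, A.~Prater, L.~Shen, G.~Tang. A
super-resolution framework for tensor decomposition. arXiv:1602.08614.
\bibitem[Ma et~al.(2016)]{MSS} T.~Ma, J.~Shi, D.~Steurer. Polynomial-time tensor
decompositions with sum-of-squares. \emph{FOCS}, 2016.
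\bibitem[Pisier(1986)]{Pisier} G.~Pisier. Probabilistic methods in the geometry of
Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem[Yuan and Zhang(2016)]{YZ} M.~Yuan, C.-H.~Zhang. On tensor completion via
nuclear norm minimization. \emph{Found. Comput. Math.} 16, 2016.
\end{thebibliography}

\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:wick}}\label{app:wick}

Jensen's inequality, conditional on the directions, reduces the claim to Gaussian
vectors. Scale so that $p=1$. Put $H_s=P_sP_s^\top$ and $b=\lceil q^2n\rceil$, so
that $\|H_s\|\le1$ and $\|\sum_sH_s\|\le b$.

Let $\pi$ be a partition of $[j]$. Summing over sequences $s$ that are constant on
its blocks, we have
\begin{equation}\label{partition}
\Big\|\sum_sH_{s_1}\cdots H_{s_j}\Big\|\le b^{|\pi|}.
\end{equation}
To see this, attach a tensor factor $\R^R$ to each block with at least two elements.
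Represent its first, intermediate and last occurrences by
$\sum_sH_s\otimes e_s^\top$, $\sum_sH_s\otimes e_se_s^\top$ and
$\sum_sH_s\otimes e_s$. Their norms are at most $\sqrt b$, $1$ and $\sqrt b$. A
singleton is represented by $\sum_sH_s$. The ordered product of these operators is
the sum in \eqref{partition}.

Expand the expected trace of a word in $FF^\top$ and $F'F'^\top$ by Wick's formula.
Each pairing contributes a nonnegative weight times the trace of a sum
\eqref{partition}. In the scalar model $H_1=\dots=H_b=1$, that sum equals
$b^{|\pi|}$. The expected trace is therefore at most $m$ times its value in the
scalar model, where $F,F'$ are independent $n\times b$ Gaussian matrices.

Apply this to $(FF^\top)^j$ and $(FF^\top F'F'^\top)^j$ with
$j=\lceil\log n\rceil$. The $2j$th root of the dimension factor $mn$ is bounded. In
the scalar model, standard Gaussian estimates bound the $L^{2j}$ norms of $\|F\|$
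and $\|F^\top F'\|$ by $C(1+\sqrt{b/n})$ and $C(1+\sqrt{b/n})\sqrt{(b+j)/n}$. Since
$b\le2q^2n$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

\emph{Preliminary estimates.}
Let $K'$ be $K$ or $K^f$, and let $P$ be a fixed $n\times R$ matrix. We have
$K^2\preceq4\eps^2nK$ and $(K^f)^2\preceq2K^2+2(K^c)^2$. The diagonal entries of
$(K^c)^2$ are at most $\nu n$, and $\|P\|^2\le k\,\kappa(X,P)^2$. By Schur's bound,
\begin{equation}\label{schur}
\|K'^2\circ P^\top P\|\le C\eps^2n\,\kappa(X,P)^2.
\end{equation}
If $G$ has independent $N(0,1/n)$ entries, then $K'\circ P^\top G$ has independent
columns of $\rms$ length at most $2\eps\max_r|p_r|$. The sum of their covariances is
$n^{-1}K'^2\circ P^\top P$. So for every $L$-dominated $n\times R$ matrix $G$,
\eqref{bbh} gives
\begin{equation}\label{gram}
\rms\|K'\circ P^\top G\|\le C\eps L\,\kappa(X,P).
\end{equation}
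For any fixed matrix $M$ with $R$ rows, it also gives
\begin{equation}\label{chevet}
\rms\|GM\|\le C\big(\col(G)\|M\|+L|M|/\sqrt n\big)+o(1)L\|M\|.
\end{equation}
By \eqref{pisier}, this holds for $G=Y$ or $G=Z$ too, with $L$ and $\col(G)$
replaced by $1$.

Finally, suppose $G'$ is $k^CL$-dominated and has at most $k\nu n$ columns. Then
$\col(G'^\top)\le\eps L$, so
\begin{equation}\label{thin}
\rms\|G'\|\le C(\col(G')+\eps L).
\end{equation}

\emph{Concentration.}
Standard singular value bounds and a union bound over subsets give
$\|Y\|\le\sqrt k$ and
$\max_{|S|\le\nu n}\|A_{SS}\|\le C\sqrt{\nu\log(ek/\nu)}\le\eps$, with
exponentially small failure probability. Every norm below is a $k^C$-Lipschitz
function of $(Y,Z)$, in the Frobenius metric, on the convex set
$\|Y\|,\|Z\|\le\sqrt k$. By concentration on a product of spheres, it suffices to
bound its median. We may then take union bounds over $r$.

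\emph{Gram matrices.}
Lemma~\ref{lem:wick} gives $\rms\kappa(X,Y)\le C$. Since
$\dot A=\dot Y^\top Y+Y^\top\dot Y$, inequalities \eqref{pisier} and \eqref{gram}
give $\|K'\circ A\|\le C\eps$. Condition on $Y$ and compare $\dot B$ with a matrix
of independent entries. The rows of $A$ have length at most $k$, so \eqref{bbh}
gives $\|A\circ B\|=o(1)$.

With $S=S_r$, we have $\dot M_r=[D_i\dot Z^\top Z_S]_i+[D_iZ^\top\dot Z_S]_i$.
Apply the two terms to a unit vector $(\beta_s)_{s\in S}$. Their mean squared
lengths are at most
\[
\frac1n\Big|X^\top\sum_s\beta_sz_s^\top\Big|^2\le C\eps^2\|Z_S\|^2
\quad\text{and}\quad\frac1n\sum_s|X^\top\beta_s|^2\le4\eps^2.
\]
Thus \eqref{pisier} and \eqref{thin} give $\|M_r\|\le C\eps$.

\emph{Conditions (a)--(c).}
Condition (a) is now clear. The matrix $M_r$ is independent of $Y$ and has at most
$n$ columns, so \eqref{chevet} gives (b).

If $\|v\|_\infty\le\eps$ and $|v|\le2\eps\sqrt n$, then \eqref{chevet} gives
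\begin{equation}\label{weights}
\|Z\diag(v)\|\le C\eps,\qquad\|Y\diag(v)Z^\top\|\le C\eps.
\end{equation}
Take $v=v(x)$ to be $X^\top x$ clipped to $[-\eps,\eps]$. It is $1$-Lipschitz in $x$
for the supremum norm, so a finite net makes \eqref{weights} uniform in $x$. The
coefficients in (c) differ from $v(x)$ in at most $\nu n$ places, and by at most
$0.9$ there. The norm in (c) is therefore at most $0.9(1+\eps)+C\eps$.

\emph{The operator $\sE$.}
It is self-adjoint, so up to mirrors there are four blocks.
\begin{enumerate}
\item The block $U\mapsto U(K\circ B)$ has norm at most $C\eps$.
\item The block $V\mapsto Y(K^f\circ V^\top Z)$ is $[P_r\otimes y_r]_r$ with
$P_r=\diag(K^fe_r)Z^\top$. Here $\|P_r\|\le C\eps$ by \eqref{weights}, and
$\sum_rP_rP_r^\top=(K^f)^2\circ Z^\top Z$. Lemma~\ref{lem:wick} and \eqref{schur}
bound it by $C\eps$.
\item The block $W\mapsto Y\sum_iW_iBD_i$ is $[M_r\otimes y_r]_r$. Since
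$\sum_iD_i^2=I$, we have $\|\sum_rM_rM_r^\top\|\le\nu n\|B\|^2$.
Lemma~\ref{lem:wick} bounds it by $C\eps$.
\item The last block sends $W_i$ to $J\circ(AW_i)+J\circ(Y^\top YW_iB)$. The first
map has norm $\max_s\|A_{S_sS_s}\|\le\eps$. The second has blocks
$B_{ss'}Y_{S_s}^\top Y_{S_{s'}}$ and mean zero given $Y$. Its derivative in $Z$ is
$F^\top F'+F'^\top F$, where $F=[Y_{S_s}\otimes z_s]_s$ and
$F'=[Y_{S_s}\otimes\dot z_s]_s$. Use \eqref{pisier}, replace $\dot Z$ by an
unprojected Gaussian matrix, and apply Lemma~\ref{lem:wick} with $p\le2$ and
$q\le\sqrt{k\nu}$. The resulting bound is $C\sqrt{k\nu}+o(1)\le\eps$.\qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:deriv}}\label{app:deriv}

(i) Nets on the spheres in the definition of $\|\cdot\|_\natural$ bound it by a
constant times a maximum of $e^{Cn}$ linear forms. By (a), each form has Euclidean
norm at most $2$.

(ii) The second assertion is \eqref{gram}. For fixed vectors $p_t$ with
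$|p_t|\le1$, the matrix $G'=[p_t\otimes g_t]_t$ has
\[
\col(G')\le\col(G),\qquad\col(G'^\top)\le L\|[p_t]_t\|/\sqrt n.
\]
Taking $p_t=x_t$, $p_t=z_t$ and $p_t=1_{t\in S_r}$ in \eqref{bbh} bounds the first
three terms of $\Phi(G)$.

The fourth term has three parts. For the slices $GD_xZ^\top$, use \eqref{chevet}
with $\|D_xZ^\top\|\le2$ and $|D_xZ^\top|\le2\eps\sqrt n$, and a finite net of
points $x$. For $G[D_iZ^\top Z_{S_r}]_i$, the right factor has norm at most $4$, so
\eqref{thin} applies. For $G'=[ZD_iG^\top Y_{S_r}]_i$ and a unit vector
$\beta=(\beta_s)_{s\in S_r}$,
\[
\E|G'\beta|^2\le\frac{L^2}n\Big|X^\top\sum_s\beta_sy_s^\top\Big|^2\le C\eps^2L^2,
\]
and \eqref{thin} applies again.

(iii) We show $|\dot\sE h|\le CN(h)|\dot\omega|$ for every direction $\dot\omega$,
using
\[
\dot\sE h=\dot\sB^*\sB h+\sB^*\dot\sB h-\dot\sL h.
\]
The entries of $\dot\sB^*\D$ are $\D(x_s)\dot z_s$, $\D(x_r)^\top\dot y_r$, and
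$\D(\cdot,\dot y_r,z_s)+\D(\cdot,y_r,\dot z_s)$ for $r\sim s$. Hence
$|\dot\sB^*\D|\le C\|\D\|_\natural|\dot\omega|$.

The slices of $\dot\sB h$ are
$UD_i\dot Z^\top+\dot YD_iV^\top+\dot YW_iZ^\top+YW_i\dot Z^\top$. These four terms
are controlled by $\kappa(X,U)$, $\kappa(X,V)$ and the first two terms of $\Psi$.

The blocks of $\dot\sL h$ are
\[
\dot Y\Big(K^c\circ V^\top Z+\sum_iW_iD_i\Big)+Y(K^c\circ V^\top\dot Z),
\]
its mirror, and $J\circ(\dot Y^\top UD_i+D_iV^\top\dot Z)$. We have
$\|K^c\circ V^\top Z\|\le2\kappa(X,V)+\Xi(h)$. Column by column,
$|Y(K^c\circ V^\top\dot Z)|\le2\max_s\|V_{S_s}\||\dot Z|$. The last block, taken
over all $i$, has norm at most
$\max_r\|U_{S_r}\||\dot Y|+\max_s\|V_{S_s}\||\dot Z|$.

(iv) By (iii), the part $(0,0,W)$ of $h$ contributes at most $C\Psi(W)$ to
$\col(G)$. The $U$-block of $\dot\sE(U,V,0)$ is
\[
U(K\circ\dot Z^\top Z)+U(K\circ Z^\top\dot Z)+\dot Y(K^f\circ V^\top Z)
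+Y(K^f\circ V^\top\dot Z).
\]
Call the terms $G_1,\dots,G_4$. Replace $\dot Y,\dot Z$ by unprojected Gaussian
matrices, which can only increase $\col$. Then
\[
\E G_1^\top G_1=\frac1nZ^\top Z\circ\big(K\diag(|u_s|^2)K\big)
\preceq4\eps^2\max_s|u_s|^2\;Z^\top Z\circ K.
\]
The columns of $G_2$ are independent, with $\rms$ lengths
$|UD_{x_t}Z^\top|/\sqrt n\le2\eps\kappa(Z,U)$. In the same way,
$\col(G_4)\le2\eps\kappa(Y,V)$. Also $\col(G_3)\le\Xi(h)$. This proves the first
claim.

For $h=b^0$, the four terms have $\col(G_j)\le C\eps$, because
$\Xi(b^0)\le C\eps$. The block $W_i=-D_i$ contributes
$-\dot Y(K\circ B)-Y(K\circ\dot B)$. Its terms have the forms $G_3$ and $G_1+G_2$,
and they obey the same bound.\qed

\end{document}
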